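# Sample Size Bounds from the Vapnik-Chervonenkis Dimension without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

For a class of Vapnik-Chervonenkis dimension $d$, the probability that some hypothesis with error above $\epsilon$ fits $m$ examples is shown to be at most $(28m/d)^d e^{-\epsilon m}$. The examples need not be independent: it is enough that they satisfy the exponential moment inequality behind Chernoff's bound. This covers stratified, determinantal and strongly Rayleigh samples and random bases of matroids. The bound is smaller than that of Shawe-Taylor, Anthony and Biggs throughout the range of their theorem. The optimal leading term of the sample size is also obtained under a one-sided form of the inequality and under limited independence. Lower bounds show that the second-order term in the first case, and the amount of independence in the second, are of the right order.

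Keywords: PAC learning, sample size, Vapnik-Chervonenkis dimension, $\epsilon$-net, negative dependence, $k$-wise independence.

## 1 Introduction

A sufficiently large random sample rules out every inaccurate member of a class of finite Vapnik-Chervonenkis dimension [HaWe], [BEHW]. Shawe-Taylor, Anthony and Biggs [SAB] proved that, for dimension $d>1$ and $m\ge 4d/\epsilon$ independent examples, a hypothesis with error above $\epsilon$ survives with probability less than

$$2\left(\frac{em}{d}\right)^{2d}\epsilon^d e^{-\epsilon m}e^{2\sqrt{2d}}. \tag{1}$$

At fixed confidence this gives a sample size of $\frac d\epsilon\left(\ln\frac1\epsilon+2\ln\ln\frac1\epsilon+O(1)\right)$, as does the bound of Komlós, Pach and Woeginger [KPW]. Particular learners can avoid the logarithm [Hann], but a guarantee for all consistent hypotheses cannot.

These proofs exchange the examples with those of a second sample, and so depend on independence. Many sampling schemes give up independence in order to spread the examples out. A union bound still applies to them on a finite space $X$, at a cost of $d\ln|X|$, but it says nothing on an infinite space.

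Earlier work on dependent samples has a different scope. Ergodic sampling gives uniform convergence without a rate [AdNo]. Rates are known under weak dependence, for instance under Dobrushin's condition [DDDJ]. Negatively dependent points [GnHe] and $k$-wise independent points [Suzu] have been treated for axis-parallel boxes, using bracketing covers, whose size is not bounded in terms of $d$ for general classes. Determinantal samples have been treated for classes of finite linear dimension or with a Lipschitz parametrisation [BGST].

This paper replaces independence by a single inequality, which concerns one function at a time, and deduces a bound smaller than (1) for every class of dimension $d$. The main result is Theorem 3.3. Sections 4 and 5 weaken its hypothesis in two directions and prove matching lower bounds.

## 2 Definitions and Preliminary Results

Let $(X,\mu)$ be a probability space, $c$ a target concept and $H$ a set of measurable hypotheses. We work with the family of error sets

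$$\mathcal R=\big\{\{x: h(x)\ne c(x)\}: h\in H\big\},$$

which has the same Vapnik-Chervonenkis dimension as $H$. To make suprema measurable we take $H$ to be countable. The bounds pass at once to any class consisting of pointwise limits of sequences from a countable subclass.

A *sample* $S$ is a random finite sequence of points of $X$. Subsamples are sets of positions in the sequence, so that $|S\cap C|$ counts repetitions. Given $\epsilon\in(0,1)$, the sample *fails* if it misses some $R\in\mathcal R$ with $\mu(R)>\epsilon$. This is the event bounded in (1).

**Definition 2.1 :** *A sample $S$ is dominated, with size $m>0$, if*

$$\mathbb E\prod_{x\in S}z(x)\le\exp\left(m\int (z-1)\,d\mu\right) \tag{2}$$

*for every bounded measurable $z\ge0$. It is weakly dominated if (2) holds whenever $z\le1$ everywhere or $z\ge1$ everywhere.*

Taking $z$ close to 1 shows that $\mathbb E|S\cap C|=m\mu(C)$, so $m$ is the expected number of examples. A Poisson sample gives equality in (2). Comparisons with the Poisson process of the weak kind are studied in [BlYo]. For random sets of fixed size, (2) is the entropic independence of [AJKPV].

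Taking $z$ to be the indicator of $X\setminus R$ shows that $S$ misses $R$ with probability at most $e^{-m\mu(R)}$. Thus the bound $|H|e^{-\epsilon m}$ for finite classes is immediate. The following standard examples show the reach of the definition.

**Proposition 2.2 :** *Suppose that $\mathbb E|S\cap C|=m\mu(C)$ for all measurable $C$. Then $S$ is dominated in each of these cases.*

*(a) The examples are independent, with possibly different laws $\mu_1,\dots,\mu_m$.*

*(b) $S$ is a determinantal process with a Hermitian trace class kernel $0\le K\le I$.*

*(c) $S$ is a subset of a finite $X$, and the polynomial $g(z)=\mathbb E\prod_{x\in S}z_x$ is log-concave on the positive orthant.*

*It is weakly dominated in the following case.*

*(d) $S$ is a subset of a finite $X$ and, with $p_x=m\mu(\{x\})$, every $J\subseteq X$ satisfies*
$$\Pr(J\subseteq S)\le\prod_{x\in J}p_x,\qquad \Pr(J\cap S=\emptyset)\le\prod_{x\in J}(1-p_x).$$

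**Proof :** For (a), apply $u\le e^{u-1}$ to each factor of $\prod_i\int z\,d\mu_i$. In (b), the left side of (2) is $\det(I+A)$, where $A=K^{1/2}(z-1)K^{1/2}$ is Hermitian with eigenvalues at least $-1$. Hence it is at most $e^{\operatorname{tr}A}$. In (c), inequality (2) says that $\ln g$ lies below its tangent plane at $(1,\dots,1)$.

For (d), let $\xi_x$ indicate that $x\in S$. Expand $\prod_x(1+(z_x-1)\xi_x)$ if $z\ge1$, and $\prod_x(z_x+(1-z_x)(1-\xi_x))$ if $z\le1$. The coefficients are nonnegative, so the expectation is at most $\prod_x(1+p_x(z_x-1))$. ∎

Case (c) includes all strongly Rayleigh measures [BBL], [Gurv], such as sampling without replacement and random spanning trees. It also includes a uniformly random basis of any matroid [AOV]. Case (d) is negative correlation in the sense of [PaSr]. It includes every negatively associated sample and the dependent rounding schemes of [CVZ].

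We shall use (2) through the next lemma, in which $0^0=1$.

**Lemma 2.3 :** *Let $S$ be dominated and $\theta=0$, or weakly dominated and $\theta=1$. For every measurable $C\subseteq X$ and every symmetric measurable $f\ge0$ on $C^j$,*

$$\mathbb E\left[\theta^{|S\cap C|-j}\sum_{J\subseteq S\cap C,\ |J|=j}f(J)\right]\le e^{-(1-\theta)m\mu(C)}\,\frac{(em)^j}{j!}\int_{C^j}f\,d\mu^j,$$

*where the quantity in brackets is zero if $|S\cap C|<j$.*

**Proof :** Partition $C$ into finitely many cells $A_a$, and let $f$ indicate the tuples with exactly $j_a$ entries in each $A_a$, where $\sum j_a=j$. It suffices to treat such $f$. Indeed, their nonnegative combinations include the symmetrised indicators of all finite unions of rectangles, and the monotone class theorem then applies.

Put $Y_a=|S\cap A_a|$. Apply (2) with $z=\theta+u_a$ on $A_a$, where $u_a\ge0$, and $z=1$ outside $C$. Keeping one term of each binomial expansion gives

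$$\mathbb E\prod_a\binom{Y_a}{j_a}u_a^{j_a}\theta^{Y_a-j_a}\le\exp\Big(-(1-\theta)m\mu(C)+m\sum_a\mu(A_a)u_a\Big).$$

Take $u_a=j_a/(m\mu(A_a))$, letting $u_a\to\infty$ on null cells. The left side of the lemma is then at most

$$e^{j-(1-\theta)m\mu(C)}\prod_a\big(m\mu(A_a)/j_a\big)^{j_a}.$$

The result follows because $j_a^{j_a}\ge j_a!$ and $\int f\,d\mu^j=j!\prod_a\mu(A_a)^{j_a}/j_a!$. ∎

## 3 Vapnik-Chervonenkis Dimension and Dominated Samples

From now on $\mathcal R$ has dimension at most $d$, where $d\ge1$. The *trace* of a set on a sequence of points is its vector of membership bits. By Sauer's lemma, $\mathcal R$ has at most $\binom n{\le d}=\sum_{i\le d}\binom ni$ traces on $n$ points. We also use

$$\binom n{\le d}\le a^{-d}(1+a)^n\qquad(0<a\le1). \tag{3}$$

The first lemma is the one-inclusion prediction theorem of Haussler, Littlestone and Warmuth.

**Lemma 3.1 [HLW] :** *For each $n$ there is a random sequence $G$ of $n$ points, together with a random set $C_\tau\subseteq X$ for each trace $\tau$ of $\mathcal R$ on $G$, such that every $R\in\mathcal R$ satisfies*

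$$\mathbb E_G\,\mu(R\,\triangle\, C_{\tau(R)})\le\frac d{n+1}.$$

*Here $\tau(R)$ is the trace of $R$ on $G$, and $\mathbb E_G$ averages over $G$ and the sets $C_\tau$.*

We recall the construction. The graph of Hamming neighbours on the traces of any $n+1$ points can be oriented with all outdegrees at most $d$. Draw $G$ from $\mu^n$ and choose one of $n+1$ positions uniformly. To decide whether $x\in C_\tau$, insert $x$ at that position and extend $\tau$, taking the head of the edge if there are two extensions. Throughout, $G$ and the position are chosen independently of $S$.

A sample that misses $R$ may still meet $C_{\tau(R)}$, but only inside the small set $C_{\tau(R)}\setminus R$. The next lemma bounds the total weight of the configurations that can occur there. It counts traces on an auxiliary random sample, in the spirit of Clarkson and Shor [ClSh]. For $N>0$ and a possibly empty tuple $y$, put

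$$w_\tau(y)=\sup\big\{e^{-N\mu(C_\tau\setminus R)}: R\in\mathcal R,\ \tau(R)=\tau,\ y\subseteq C_\tau\setminus R\big\},$$

with $w_\tau(y)=0$ if there is no such $R$.

**Lemma 3.2 :** *If $n+N\ge d$, then for every choice of $G$ and of the sets $C_\tau$,*

$$\sum_\tau\sum_{j\ge0}\frac{N^j}{j!}\int w_\tau\,d\mu^j\le\left(\frac{e(n+N)}d\right)^d.$$

**Proof :** Let $U$ consist of a Poisson number, with mean $N$, of independent points of law $\mu$. Count the pairs $(\tau,J)$ such that $J=U\cap(C_\tau\setminus R)$ for some $R$ with $\tau(R)=\tau$. Such a pair is determined by the trace of $R$ on $G$ and $U$ together. By (3), the expected number of pairs is therefore at most

$$a^{-d}\,\mathbb E(1+a)^{n+|U|}\le a^{-d}e^{a(n+N)}.$$

For $a=d/(n+N)$ this is the right side of the lemma.

By the Mecke formula for the Poisson process, the same expectation equals

$$\sum_\tau\sum_{j\ge0}\frac{N^j}{j!}\int\Pr\big(\exists R:\ \tau(R)=\tau,\ y\subseteq C_\tau\setminus R,\ U\text{ misses }C_\tau\setminus R\big)\,d\mu^j(y).$$

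For any one $R$, the sample $U$ misses $C_\tau\setminus R$ with probability $e^{-N\mu(C_\tau\setminus R)}$. So the integrand is at least $w_\tau(y)$. ∎

**Theorem 3.3 :** *Let $H$ have Vapnik-Chervonenkis dimension at most $d$, and let $S$ be a dominated sample of size $m\ge d$. For any target $c$, the probability that some $h\in H$ agrees with $c$ on $S$ and has error greater than $\epsilon$ is at most*

$$\left(\frac{28m}{d}\right)^d e^{-\epsilon m}.$$

*More strongly,*

$$\mathbb E\,\sup_{R\in\mathcal R}\ e^{m\mu(R)}\,\mathbf 1[S\text{ misses }R]\ \le\ \left(\frac{28m}d\right)^d. \tag{4}$$

**Proof :** Take $n=\lfloor3m\rfloor$ and $N=em$, and define

$$Z=\sum_\tau e^{m\mu(C_\tau)}\,w_\tau(S\cap C_\tau).$$

We bound its mean from above with $G$ fixed, and from below with $S$ fixed.

**Stage 1:** Fix $G$ and the sets $C_\tau$. Apply Lemma 2.3 with $\theta=0$, $C=C_\tau$ and $f=w_\tau$, and sum over $j$ and $\tau$. By Lemma 3.2,

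$$\mathbb E_S Z\le\sum_\tau\sum_j\frac{(em)^j}{j!}\int w_\tau\,d\mu^j\le\left(\frac{e(3+e)m}d\right)^d.$$

**Stage 2:** Fix $S$ and any $R\in\mathcal R$ that it misses. Write $C=C_{\tau(R)}$. Since $S\cap C\subseteq C\setminus R$, the term with $\tau=\tau(R)$ gives

$$\begin{aligned}
\ln Z&\ge m\mu(C)-em\,\mu(C\setminus R)\\
&=m\mu(R)-m\mu(R\setminus C)-(e-1)m\,\mu(C\setminus R)\\
&\ge m\mu(R)-(e-1)m\,\mu(R\triangle C).
\end{aligned}$$

The set $R$ was chosen without reference to $G$. Jensen's inequality and Lemma 3.1 therefore give

$$\mathbb E_G Z\ge e^{m\mu(R)}e^{-(e-1)d/3}.$$

Take the supremum over $R$, average over $S$ and use Stage 1. Since $e(3+e)e^{(e-1)/3}<28$, we obtain (4). Markov's inequality gives the first assertion. ∎

**Corollary 3.4 :** *Let $\delta\in(0,1)$ and $\ell=\ln(28/\epsilon)+\frac1d\ln(1/\delta)$. A dominated sample fails with probability at most $\delta$ whenever*

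$$m\ge\frac d\epsilon\left(\ell+\ln\ell+\frac12\right).$$

**Proof :** With $y=\epsilon m/d$, we need $y-\ln y\ge\ell$, and the left side increases for $y\ge1$. At $y=\ell+\ln\ell+\frac12$ we have $y/\ell\le1+e^{-1/2}<e^{1/2}$. Hence $\ln y\le\ln\ell+\frac12$. ∎

The theorem also extends to hypotheses that make some mistakes on the sample.

**Corollary 3.5 :** *In the setting of Theorem 3.3, let $0<\kappa<\epsilon m$. The probability that some hypothesis with error above $\epsilon$ makes at most $\kappa$ mistakes on $S$ is at most*

$$(28m/d)^d\,(e\epsilon m/\kappa)^\kappa\, e^{-\epsilon m}.$$

**Proof :** Delete each example independently with probability $\theta=\kappa/(\epsilon m)$. Applying (2) to $\theta+(1-\theta)z$ shows that what remains is dominated with size $m'=(1-\theta)m$. Given the event in question, it fails with probability at least $\theta^\kappa$. Now apply Theorem 3.3 if $m'\ge d$. If $m'<d$, the asserted bound exceeds 1. ∎

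For comparison, (1) equals

$$2e^{2\sqrt{2d}}\left(\frac{e^2\epsilon m}d\right)^d\left(\frac md\right)^d e^{-\epsilon m}.$$

As $4e^2>28$, Theorem 3.3 is smaller by a factor exceeding $(\epsilon m/4d)^d$, and its hypothesis is weaker. In the sample size, the term $2\ln\ln(1/\epsilon)$ of [SAB] and [KPW] becomes $\ln\ln(1/\epsilon)$.

Only the constant 28 can be improved in (4). To see this, take $d$ disjoint intervals of mass $1/d$, and let each error set consist of an initial segment of each interval. For a Poisson sample, the left side of (4) is then exactly $(1+m/d)^d$. The leading term $(d/\epsilon)\ln(1/\epsilon)$ of the sample size is also optimal, by the classical occupancy problem for the $d$-element subsets of about $d/\epsilon$ equally likely points.

## 4 Weakly Dominated Samples

Stage 1 used functions $z$ with values on both sides of 1. Without them the leading term survives, but the second term changes.

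**Theorem 4.1 :** *A weakly dominated sample of size $m\ge4d/\epsilon$ fails with probability at most*

$$2\left(\frac{41m}d\right)^d\exp\left(-\epsilon m+3\sqrt{d\,\epsilon m\ln(\epsilon m/d)}\right).$$

*In particular, with $\ell$ as in Corollary 3.4, a size of $\frac d\epsilon\big(\ell+O(\sqrt{\ell\ln\ell})\big)$ suffices for failure probability $\delta$.*

**Proof :** Put $t=\epsilon m$, $y=t/d$ and $s=\sqrt{y\ln y}$, so that $1\le s\le y$. Take

$$N=e^{s+1}m,\qquad n=\lfloor N\rfloor,\qquad r=\lceil t/s\rceil,$$

and define

$$Z=\sum_\tau\Big(s^{-|S\cap C_\tau|}\,e^{(1-1/s)m\mu(C_\tau)}+e^{sr}\sum_{J\subseteq S\cap C_\tau,\ |J|=r}w_\tau(J)\Big).$$

**Stage 1:** Fix $G$ and the sets $C_\tau$. The first summand has mean at most 1 for each $\tau$, by (2) with $z=1/s$ on $C_\tau$ and $z=1$ elsewhere. By Lemma 2.3 with $\theta=1$, the second has mean at most $\frac{N^r}{r!}\int w_\tau\,d\mu^r$. Sauer's lemma and Lemma 3.2 give $\mathbb E_SZ\le2(2eN/d)^d$.

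**Stage 2:** Suppose that $S$ misses $R$, where $\mu(R)>\epsilon$, and write $C=C_{\tau(R)}$. If $|S\cap C|<r$, then $|S\cap C|\le t/s$ and we use the first summand. Otherwise we use one term of the second. In both cases

$$\ln Z\ge t-\frac ts(1+\ln s)-N\mu(R\triangle C).$$

Here $(t/s)(1+\ln s)\le2(t/s)\ln y=2ds$. Jensen's inequality and Lemma 3.1 give $\mathbb E_GZ\ge e^{t-2ds-d}$.

The failure probability is therefore at most $2(2e^3m/d)^de^{-t+3ds}$, and $2e^3<41$. ∎

The square root term is necessary, including its logarithm. As in the theorem of [SAB], the target below is not required to lie in $H$. Adding it to $H$ raises the dimension by at most one.

**Theorem 4.2 :** *Fix $d\ge2$ and $\epsilon\in(0,1)$. For every sufficiently large $m$ there are a finite probability space, a class of dimension at most $d$ and a weakly dominated sample of size $m$ that fails with probability at least*

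$$\exp\left(-\epsilon m+\tfrac15\sqrt{d\,\epsilon m\ln(\epsilon m)}\right).$$

**Proof :** Put $t=\epsilon m$ and $s=\sqrt{(t\ln t)/d}$. Choose a prime $q\in[e^s,2e^s]$, and let

$$j=\lfloor t/2s\rfloor,\qquad \pi=e^{-t+ds/5},\qquad n=\lceil t\rceil+2,\qquad \lambda=(1-\pi)n+\pi j.$$

All estimates below are for large $t$. In particular, $n-\frac14\le\lambda\le n$.

Let $X=W\cup\{*\}$, where $W=\mathbb F_q^d$ carries mass $\lambda/m$, spread uniformly. The error sets are the sets $W\setminus P$, for affine hyperplanes $P$. Each has measure $(1-1/q)\lambda/m>\epsilon$. The dimension is at most $d$, because among any $d+1$ points of a hyperplane one lies in the affine hull of the others.

With probability $1-\pi$, draw $n$ independent uniform points of $W$. With probability $\pi$, draw a uniform hyperplane $P$ and then $j$ independent uniform points of $P$. In this second case the sample fails. Finally, add an independent Poisson number of copies of $*$, with mean $m-\lambda$. These contribute the same factor to both sides of (2).

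Write $\bar z$ and $z_P$ for the averages of $z$ over $W$ and over $P$. It remains to prove that

$$(1-\pi)\bar z^{\,n}+\pi\,\mathbb E z_P^{\,j}\le e^{\lambda(\bar z-1)} \tag{5}$$

for $z=1\pm u\ge0$ with $u\ge0$. Put $x=\bar u$. Then $\mathbb Eu_P=x$ and $0\le u_P\le qx$.

*Case 1: $z=1+u$.* Expand both sides in powers of $x$, using $\mathbb Eu_P^a\le q^ax^a$ for $a\ge2$. The terms of degree 0 and 1 agree. For $a\ge2$, the coefficient of $x^a/a!$ on the left is at most

$$n(n-1)\lambda^{a-2}+\pi q^j\lambda^a\le\lambda^a,$$

because $n(n-1)\le\lambda^2-1$ and $\pi q^j=e^{-t/2+o(t)}\le\lambda^{-2}$.

*Case 2: $z=1-u$ and $x\le1/2$.* We have $(1-u_P)^j\le1-ju_P+j^2u_P^2$ and $(1-x)^n\ge1-nx$. So the left side of (5) is at most

$$(1-x)^n+\pi(n-j)x+\pi j^2q^2x^2.$$

The right side is

$$e^{-nx}e^{\pi(n-j)x}\ge e^{-nx}+\pi(n-j)x-\pi n^2x^2.$$

Since $(1-x)^n\le e^{-nx-nx^2/2}$, we have

$$e^{-nx}-(1-x)^n\ge\tfrac14e^{-n/2}x^2\ge\pi(n^2+j^2q^2)x^2,$$

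and (5) follows.

*Case 3: $z=1-u$ and $x>1/2$.* Here $(1-x)^n\le\frac12e^{-\lambda x}$. For distinct points $v\in W$, the events $v\in P$ have probability $1/q$ and nonpositive covariances. Hence $\operatorname{Var}z_P\le q^{1-d}$, and Chebyshev's inequality gives

$$\mathbb Ez_P^{\,j}\le(\bar z+1/\lambda)^j+\lambda^2q^{1-d}.$$

Maximising over $\bar z$ shows that $e^{-\lambda\bar z}(\bar z+1/\lambda)^j\le(j/\lambda)^j$. Therefore

$$e^{\lambda x}\,\pi\,\mathbb Ez_P^{\,j}\le\pi e^\lambda\big((j/\lambda)^j+\lambda^2q^{1-d}\big)\le e^{3+ds/5}\,e^{-(1/4-o(1))ds}\le\tfrac12 .$$

This proves (5) in the last case. ∎

For fixed $d\ge2$ and $\epsilon$, the worst failure probability under weak domination is thus $\exp\big(-\epsilon m+\Theta(\sqrt{m\ln m})\big)$. In particular, no bound of the form (1) holds there.

## 5 Limited Independence

Examples are *$k$-wise independent* if every set of at most $k$ of them is independent. Such a sample need not be dominated. However, the proof of Theorem 3.3 can be arranged to examine only about $\epsilon m$ examples at a time.

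**Theorem 5.1 :** *Let $x_1,\dots,x_m$ be $3\lceil\epsilon m\rceil$-wise independent examples whose laws have average $\mu$, where $m\ge d$. The sample fails with probability at most $2(39m/d)^de^{-\epsilon m}$.*

**Proof :** Let $r=\lceil\epsilon m\rceil$. We first extend [BGP, Theorem 23] to unequal means. If $\xi_i$ are $2r$-wise independent indicators with means $p_i$, and $\sum p_i\le r$, then

$$\Pr(\text{all }\xi_i=0)\le2\prod_i(1-p_i). \tag{6}$$

We may assume that every $p_i<1$. Put

$$F=\sum_{|I|\le r}\prod_{i\in I}\frac{p_i-\xi_i}{1-p_i},\qquad\Lambda=\sum_{|I|\le r}\prod_{i\in I}\frac{p_i}{1-p_i}.$$

Then $\mathbb EF^2=\Lambda$, and $F=\Lambda$ when all the $\xi_i$ vanish. So the probability in (6) is at most $1/\Lambda$. Also, $\Lambda\prod(1-p_i)$ is the probability of at most $r$ successes in independent trials with the same means. This is at least $1/2$, since the median is at most the mean rounded up [JoSa]. Thus (6) holds.

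Take $n$ and $N$ as in Theorem 3.3. Let $\psi_\tau=\min(\mu(C_\tau),\epsilon)$. Let $S_\tau$ consist of the first $r$ examples in $C_\tau$, or all of them if there are fewer. Define

$$Z=\sum_\tau e^{m\psi_\tau}w_\tau(S_\tau).$$

**Stage 1:** Fix $G$, the sets $C_\tau$, a trace $\tau$ and a set $J$ of $j\le r$ positions. We claim that, given the examples in $J$, the probability that $S_\tau$ occupies exactly these positions is at most $2e^{j-m\psi_\tau}$. This is trivial if $j=r$ or $\mu(C_\tau)=0$.

Otherwise the remaining examples are conditionally $2r$-wise independent, with unchanged laws, and they must all miss $C_\tau$. Multiply their indicators of $C_\tau$ by independent coins of mean $\psi_\tau/\mu(C_\tau)$. The resulting means have sum between $m\psi_\tau-j$ and $r$, so (6) proves the claim.

Since $\sum_{|J|=j}\mathbb Ew_\tau(x_J)\le\frac{m^j}{j!}\int w_\tau\,d\mu^j$, Lemma 3.2 now gives $\mathbb E_SZ\le2(e(3+e)m/d)^d$.

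**Stage 2:** If $S$ misses $R$ and $\mu(R)>\epsilon$, then $\ln Z\ge\epsilon m-em\,\mu(R\triangle C_{\tau(R)})$. Hence $\mathbb E_GZ\ge e^{\epsilon m-ed/3}$. The result follows from $e(3+e)e^{e/3}<39$. ∎

Write $Q=d\ln(1/\epsilon)+\ln(1/\delta)$. As $\epsilon\to0$, Theorem 5.1 shows that $(1+o(1))Q/\epsilon$ examples suffice if they are $O(Q)$-wise independent. We finish by showing that this order of independence is needed, even if the sample is enlarged by any constant factor.

The next lemma is a form of an argument of O'Donnell and Zhao [ODZh]. Expectations and norms in it refer to the uniform law on $\{-1,1\}^n$, and $L^{\le k}$ is the part of the Fourier expansion of $L$ of degree at most $k$.

**Lemma 5.2 :** *Let $L\ge0$ be a function on $\{-1,1\}^n$, and put $\Delta=\|L^{\le k}-1\|_2$. For any event $B$, some law of $k$-wise independent uniform signs gives $B$ probability at least $\mathbb E[L\mathbf 1_B]/(1+e^k\Delta)$.*

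**Proof :** By linear programming duality [BGP, Proposition 4], the largest attainable probability is the minimum of $\mathbb Ef$ over polynomials $f\ge\mathbf 1_B$ of degree at most $k$. For such $f$, hypercontractivity gives $\|f\|_2\le e^k\,\mathbb Ef$ [ODZh, Lemma 2.1]. Hence

$$\mathbb E[L\mathbf 1_B]\le\mathbb E[L^{\le k}f]\le\mathbb Ef+\Delta\|f\|_2\le(1+e^k\Delta)\,\mathbb Ef. \qquad ∎$$

**Theorem 5.3 :** *For each $K\ge1$ there is a $\gamma>0$ with the following property. Let $\epsilon\le1/32$, $\delta\le1/2$, $m\le KQ/\epsilon$ and $1\le k\le\gamma Q$. Then there are a finite probability space $(X,\mu)$, a class $H$ of dimension at most $d$, a target $c\in H$, and $m$ examples of law $\mu$ that are $k$-wise independent and fail with probability greater than $\delta$.*

**Proof :** We choose a large constant $A\ge4K$, depending only on $K$, and then a small $\gamma$. Note that $Q\ge1/\gamma$ is then large. By (3) with $a=\gamma/2A$, we may arrange that

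$$e^{2k}\binom n{\le k}\le(2e^3A/\gamma)^{\gamma Q}\le e^{Q/16}\qquad\text{for all }n\le2AQ. \tag{7}$$

Suppose first that $\ln(1/\delta)\ge Q/2$. Let $X=\{0,1,2\}$, give mass $2\epsilon$ to each of 1 and 2, and let $\mathcal R=\{\emptyset,\{1\}\}$. Decide independently which examples lie in $\{1,2\}$. With probability at least $1/2$ there are $n\le8KQ$ of them. Assign these to 1 or 2 by signs $z_i$, with $z_i=1$ meaning the point 2. Lemma 5.2 with $L=\prod(1+z_i)$, together with (7), gives failure probability at least $\frac14e^{-Q/32}>\delta$.

Now suppose that $d\ln(1/\epsilon)\ge Q/2$. Choose a prime $q$ with $1/(4\epsilon)<q\le1/(2\epsilon)$. Then $q\ge11$ and $d\ln q\ge Q/4$.

**Stage 1: the class.** Let $T=\lceil AQ\rceil$, and give $X=\{1,\dots,T\}\times(\mathbb F_q\setminus\{0\})$ the uniform law. We call the points with a given first coordinate a *column*. Choose $v_i\in\mathbb F_q^d$ and $\beta_i\in\mathbb F_q$ uniformly and independently. For $a\in\mathbb F_q^d$ put

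$$y_i(a)=a\cdot v_i+\beta_i,\qquad R_a=\{(i,y_i(a)):y_i(a)\ne0\}.$$

The words $y(a)$ are uniform and pairwise independent. Let $\mathcal R$ consist of $\emptyset$ and the sets $R_a$.

Among any $d+1$ points of one $R_a$, some point has its vector $v_i$ in the span of those of the other $d$. Every $R_{a'}$ containing those $d$ points contains this point too. So the dimension is at most $d$.

Call $a$ *light* if $y(a)$ has more than $T/2$ zeros. If $a$ is not light, then $\mu(R_a)\ge1/(2(q-1))>\epsilon$.

**Stage 2: the sample.** Begin with $m$ independent examples. Call a column *crowded* if it receives at least $g=(q+1)/2\ge6$ of them. Since $m/g\le8KQ$, the number $b$ of crowded columns satisfies

$$\mathbb Eb\le T\left(\frac{em}{gT}\right)^g\le8Ad\ln q\left(\frac{8eK}A\right)^g\le\frac d{16}$$

for all $q\ge11$, provided that $A$ is large. So $b\le d/2\le T/8$ with probability at least $7/8$.

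In each uncrowded column, choose uniformly a perfect matching in which no pair has both points occupied. Mark an unoccupied point in each pair, tossing a fair coin if both are unoccupied. Give each pair a sign recording which of its points is marked.

Let $\Theta$ record the matchings, the location of each example in a crowded column, and the pair containing each other example. Exchanging the two points of a pair preserves both $\Theta$ and the probability of the outcome, and flips one sign. So, given $\Theta$, the signs are independent and uniform. Moreover, each example is a function of $\Theta$ and at most one sign. We may therefore replace the conditional law of the signs by any $k$-wise independent uniform law. The examples remain $k$-wise independent with law $\mu$.

**Stage 3: the signs.** Fix $\Theta$ with $b\le d/2$. For each column $i$ and each $y\in\mathbb F_q$, define a function $\phi_{i,y}$ of the signs as follows.

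- In a crowded column, $\phi_{i,y}=q\,\mathbf 1[y=0]$.
- In an uncrowded column, $\phi_{i,0}=1$, and $\phi_{i,y}=2\cdot\mathbf 1[(i,y)\text{ is marked}]$ for $y\ne0$.

In both cases the average over $y$ is identically 1. Put

$$L_a=\prod_i\phi_{i,y_i(a)},\qquad L=q^{-d}\sum_aL_a.$$

The sample misses $R_a$ whenever $L_a\ne0$.

Write $\mathbb E'$ for the average over the choice of the class. Under this choice the functions $L_a$ are pairwise independent, with mean 1. Also $\mathbb E'\|L_a^{\le k}\|_2^2\le q^b\binom T{\le k}$. Hence $\mathbb E'\Delta^2\le q^{b-d}\binom T{\le k}$, and (7) gives

$$\mathbb E'[e^k\Delta]\le q^{-d/4}e^{Q/32}\le e^{-Q/32}.$$

Let $\omega=q^{-d}\sum_{a\text{ light}}\mathbb EL_a$. Then $\mathbb E'\omega$ is the probability that a uniform word has more than $T/2$ zeros, given that it is zero in the crowded columns. This requires more than $3T/8$ zeros elsewhere. By Markov's inequality, $\mathbb E'\omega\le8/(3q)<1/4$.

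The failure event $B$ satisfies $\mathbb E[L\mathbf 1_B]\ge\mathbb EL-\omega\ge1-\Delta-\omega$. Lemma 5.2 therefore provides signs for which the conditional failure probability is at least $1-\omega-2e^k\Delta$. Averaged over the class and over $\Theta$, the failure probability is at least

$$\tfrac78\left(\tfrac34-2e^{-Q/32}\right)>\tfrac12\ge\delta .$$

Some fixed class attains this average. ∎

Thus every consistent learner is guaranteed to succeed with $O(Q/\epsilon)$ examples precisely when the order of independence is $\Omega\big(d\ln(1/\epsilon)+\ln(1/\delta)\big)$.
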